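\documentclass[reqno,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\caL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{Weak detection of an arbitrary spike\\ in Laplace and other non-smooth noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

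\begin{abstract}
We determine the exact asymptotic minimax error, over all unit spikes, for detection in a spiked Wigner matrix whose noise density has a singularity of type $|w|^p$ with $\frac12<p<\frac32$. This class contains Laplace noise, for which the entrywise-transformed test of Chung and Lee degenerates. Although the Fisher information is finite, the critical signal-to-noise ratio tends to zero. For Laplace noise it is $N^{-1/5}(\log N)^{2/5}$, and we compute the limiting error at every multiple of this value. The least favorable spike has an asymptotically unique shape, the same for every $p$: it is sparse, and its ordered entries decay like $i^{-1/4}$. We also give a test which, for Laplace noise and signal-to-noise ratio $\omega$, has any prescribed error against all spikes in time $N^{O(\omega^{-4}\log(1/\omega))}$. Statistics of coordinate degree $o(\omega^{-4})$ fail.
\end{abstract}

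\section{Introduction}

A basic task in high-dimensional statistics is to decide whether a noisy matrix contains a low-rank signal. Its standard formulation is the spiked Wigner model
\begin{equation}\label{eq:model}
M=\sqrt\lambda\,xx^T+H,
\end{equation}
with a unit vector $x\in\R^N$ (the spike), a Wigner matrix $H$, and a signal-to-noise ratio (SNR) $\lambda$. The largest eigenvalue reveals the spike when $\lambda>1$ \cite{FP}. Suppose that the entries of $\sqrt NH$ have a smooth density $g$, with score $h=-g'/g$ and Fisher information $F=\int h^2g$. Perry, Wein, Bandeira and Moitra \cite{PWBM} showed that applying $h$ entrywise lowers the threshold to $1/F$, and that for a random sign spike no test is reliable below $1/F$. In that range one asks for the smallest sum of the Type-I and Type-II errors. This is the weak detection problem, studied for Gaussian noise in \cite{EKJ}.

Chung and Lee \cite{CL} gave two tests for this problem, both based on linear spectral statistics. The first has the same limiting error for every unit spike, however localized. Its error formula has the denominator $w_4-1$, where $w_4$ is the fourth moment of the noise, and they observed that in the exceptional case $w_4=1$ every fixed $\lambda>0$ is reliably detectable. The second test applies $h$ first. It requires a smooth density and a delocalized spike, and its error formula has the denominator $\widetilde w_4-1$, where $\widetilde w_4=F^{-2}\int h^4g$.

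The second test thus has an exceptional case of its own, which the smoothness assumption excludes. We have $\widetilde w_4=1$ when $|h|$ is constant, as it is for Laplace noise. We ask: \emph{for such noise, how small an SNR can be detected without any knowledge of the spike, and which spike is the hardest to detect?}

The sharpest results available for non-Gaussian noise are the limit laws for the likelihood ratio due to Chung, Lee and Lee \cite{CLL} and Choo, Han and Lee \cite{CHL1}, and the efficient test attaining the optimal error in \cite{CHL2}. They concern smooth densities, delocalized spikes and a constant SNR. Their error formula contains $\int (g'')^2/g$. This suggests that the threshold collapses when $g$ has a kink, but it does not say where the new threshold lies. To our knowledge, neither the rate nor the limiting error has been found before.

We answer the question for densities that behave like $e^{-\beta|w|^p}$ at the origin, with $\frac12<p<\frac32$. For Laplace noise ($p=1$, $1/F=\frac12$) and SNR $\omega$, the results are as follows.
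\begin{itemize}
\item Exact minimax error: at $\omega=tN^{-1/5}(\log N)^{2/5}$, the smallest error that a test can guarantee against all spikes converges to
\[
\erfc\Big(\frac14\sqrt{\tfrac{274\sqrt2}{225}\,t^{5/2}}\Big).
\]
\item Least favorable spike: the hardest spikes are concentrated on $k=N^{4/5+o(1)}$ coordinates, and their $j$ largest coordinates have squared norm $\sqrt{j/k}+o(1)$ for $j\le k$. No spike whose nonzero entries have equal modulus is least favorable.
\item Running time: for $\omega\ge N^{-1/5+\epsilon}$, any prescribed error is attainable against all spikes in time $N^{O(\omega^{-4}\log(1/\omega))}$. This is polynomial for every fixed $\omega>0$. The exponent $4$ is matched by a lower bound for statistics of low coordinate degree.
\end{itemize}

Two tests compete in this problem. A spike blurs the kink in the histogram of the entries, so it can be detected by a weighted count of the entries near zero. This effect weakens as the spike becomes more concentrated. A spike that is too concentrated, however, is found by scanning submatrices. The power law arises because the least favorable spike sits at the threshold of the scan for all submatrix sizes at once.

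Several ingredients come from earlier work. A scan was combined with a global statistic, and matched by a truncated second moment, by Butucea and Ingster \cite{BI}. The sharp scan threshold for flat sparse spikes in Gaussian noise is in \cite{BMVVX,NZ}, and conditions imposed on every substructure appear for planted subgraphs in \cite{MNSSZ}. Least favorable priors are obtained from extremal problems in \cite{IS}, and singular location families are treated in \cite{IH}. We identify the likelihood ratio from a second moment and a central limit theorem, as in \cite{Janson}. Our faster test guesses a few coordinates of the spike, following \cite{AKS,DKWB,HSV}, and the matching lower bound uses the framework of Kunisky \cite{Kunisky}.

Section \ref{sec:prelim} defines the model. Sections \ref{sec:main} and \ref{sec:time} state the statistical and the computational results, and Section \ref{sec:example} works out the Laplace case. The main theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:conclusion} lists open problems. The appendices contain the proofs of two analytic lemmas and of the computational results.

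\subsubsection*{Notational remarks}
The positive constants $c,C$ do not depend on $N$ or on the spike. For $S\subset\{1,\dots,N\}$, $x_S$ is the restriction of a vector and $Y_S$ is a principal submatrix. The symbol $\|\cdot\|$ denotes the Euclidean, operator or $L^2(\R)$ norm. We write $\widehat f(\xi)=\int e^{-\mathrm i\xi u}f(u)\dd u$, and $Z$ is a standard Gaussian variable.

\section{Preliminaries}\label{sec:prelim}

Put $W=\sqrt NH$. The following assumption is in force throughout.

\begin{assump}\label{as:noise}
The matrix $W$ is symmetric, and its entries $W_{ij}$, $i\le j$, are independent and centered, with all moments finite.
\begin{enumerate}
\item The off-diagonal entries have variance $1$ and a fixed density $g=e^{-V}$, where
\[
V(w)=\beta|w|^p+U(w),\qquad \beta>0,\quad \tfrac12<p<\tfrac32,
\]
and $U$ is smooth and even, with $U''$ and $U'''$ bounded.
\item The diagonal entries have a fixed positive density $g_d$ with $\int (g_d(w-a)-g_d(w))^2/g_d(w)\dd w=O(a^2)$ as $a\to0$.
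\end{enumerate}
\end{assump}

For example, $g_d$ may be Gaussian, or equal to $g$ (see Lemma \ref{lem:noise}). Since $p>\frac12$, the Fisher information $F=\int (V')^2g$ is finite. We set
\[
q=2p+1\in(2,4),\qquad \gamma=\frac{3-2p}{7-2p}\in\big(0,\tfrac13\big).
\]

We test $\boldsymbol H_0:\lambda=0$ against $\boldsymbol H_1:\lambda\ge\omega$, with an unknown spike. It is convenient to absorb the factor $(\lambda/\omega)^{1/4}$ into $x$. For any $x\in\R^N$, let $\p_x$ be the law of
\[
Y=\sqrt NM=W+\mu\,xx^T,\qquad \mu=\sqrt{\omega N},
\]
and write $\theta_{ij}=\mu x_ix_j$. The null hypothesis is $x=0$, and the alternative is $\|x\|\ge1$.

\begin{defn}[Minimax error]
With the infimum taken over all tests,
\[
\err^*(\omega)=\inf\Big(\p_0(\text{reject})+\sup_{\|x\|\ge1}\p_x(\text{accept})\Big).
\]
For a unit vector $x$, let $\err(\omega,x)$ be the smallest sum of the two errors when the spike under $\boldsymbol H_1$ is a uniformly random signed permutation of $x$.
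\end{defn}

Clearly $\err(\omega,x)\le\err^*(\omega)$, and $\err^*$ is nonincreasing in $\omega$. We describe the shape of a spike by
\[
m_x(j)=\max_{|S|\le j}\|x_S\|^2 .
\]

We need one estimate on random matrices. Fix $\epsilon>0$, and let $\overline W$ have zero diagonal and off-diagonal entries $W_{ij}\mathbf 1(|W_{ij}|\le N^\epsilon)$. Since all moments are finite, with probability $1-o(1)$ the matrix $W-\overline W$ is diagonal with norm at most $N^\epsilon$. The entries of $\overline W$ are bounded and symmetrically distributed, so \cite[Corollary 3.12]{BvH} gives, for each deterministic $S$ and $u>0$,
\begin{equation}\label{eq:norm}
\p\big(\|\overline W_S\|\ge3\sqrt{|S|}+u\big)\le N\exp(-cu^2N^{-2\epsilon}).
\end{equation}

\section{Main Results}\label{sec:main}

Let $\phi(s)=1/(2\sqrt s)$ for $0<s\le1$. Let $A=\sqrt{\phi(s_1)\phi(s_2)}$, where $s_1,s_2$ are independent and uniform on $(0,1)$. Note that $\E A^2=1$. Define
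\begin{equation}\label{eq:psi}
\Delta_a(u)=\frac{|u+a|^p+|u-a|^p}{2}-|u|^p,\qquad \psi(u)=\E\,\Delta_A(u).
\end{equation}
The function $\psi$ depends only on $p$. It is bounded and square integrable by Lemma \ref{lem:kernel}.

\begin{thm}\label{thm:main}
Let $\omega=t_NN^{-\gamma}(\log N)^{2\gamma}$ with $t_N\to t\in[0,\infty]$. Then
\[
\lim_{N\to\infty}\err^*(\omega)=\erfc\Big(\frac{E_t}{4}\Big),\qquad
E_t^2=\beta^2g(0)\,\|\psi\|^2\Big(\frac{F}{4\gamma}\Big)^{3-2p}t^{\frac72-p}.
\]
\end{thm}

For $0<t<\infty$, we introduce the parameters
\begin{equation}\label{eq:param}
\Lambda=\gamma\log N,\qquad k=\Big\lceil\frac{F\mu^2}{4\Lambda}\Big\rceil,\qquad \tau=\frac\mu k,\qquad \sigma=\frac{E_t}{\sqrt2}.
\end{equation}
The next theorem identifies the least favorable spikes.

\begin{thm}\label{thm:shape}
Let $0<t<\infty$ in Theorem \ref{thm:main}. There are unit vectors $x=x^{(N)}$ with $\err(\omega,x)\to\erfc(E_t/4)$. Every such sequence satisfies
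\[
m_x(\lfloor sk\rfloor)\to\sqrt s\qquad\text{for all } s\in[0,1].
\]
\end{thm}

This is the profile of a vector whose $i$-th largest entry has modulus $(4ki)^{-1/4}$ for $i\le k$.

We now describe the optimal test. Its main part is the \emph{counting statistic} with window $\tau$,
\begin{equation}\label{eq:T}
T_\tau=\frac{\sqrt2}{N\|\psi\|\sqrt{\tau g(0)}}\sum_{i<j}\Big(\E\,\psi(W_{12}/\tau)-\psi(Y_{ij}/\tau)\Big).
\end{equation}
It is supplemented by two scans. Fix $\eta\in(0,1)$ and an odd function $f\in C_c^\infty(\R)$ with
\begin{equation}\label{eq:f}
\E f(W_{12})^2=1,\qquad \E f'(W_{12})\ge(1-\eta/8)\sqrt F.
\end{equation}
Such an $f$ exists because $\int f'g=\int fV'g$ and $V'/\sqrt F$ can be approximated in $L^2(g)$. For $1\le j\le k$, let $\mathcal V_j$ be the set of vectors $v\in(\sqrt k\log N)^{-1}\mathbb Z^N$ that have at most $j$ nonzero entries and satisfy $\|v\|\le1$ and $\|v\|_\infty^2\le N^{1/5}/k$. Put
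\[
X_v=\sum_{i\ne l}v_iv_lf(Y_{il}).
\]
We will show that the worst-case error of Algorithm \ref{alg:minimax} is at most $\erfc(E_t/4)+C\eta+o(1)$.

\begin{algorithm}[ht]
\caption{Minimax test}\label{alg:minimax}
\KwData{$Y$, $\omega$, the density $g$, a tolerance $\eta$}
\lIf{$\|Y_S\|>N^{1/20}\sqrt{|S|}$ for some nonempty $S$}{\textbf{Reject} $\boldsymbol H_0$}
\lIf{$X_v>2\sqrt{k\Lambda}\,(\sqrt{j/k}+\eta/8)$ for some $j\le k$ and $v\in\mathcal V_j$}{\textbf{Reject} $\boldsymbol H_0$}
\lIf{$T_\tau>\sigma/2$}{\textbf{Reject} $\boldsymbol H_0$}
\textbf{Accept} $\boldsymbol H_0$ if no line above rejects\;
\end{algorithm}

\begin{rem}
Delocalized spikes are much easier to detect. Suppose that $\|x\|=1$ and $\|x\|_\infty\le\rho=o(N^{-1/4})$, and that $\omega=O(1)$. By Proposition \ref{prop:mean} below, the counting statistic with window $\tau=\mu\rho^2$ is reliable as soon as $\omega\tau^{p-3/2}\to\infty$. This holds for every fixed $\omega>0$. If $\rho=O(N^{-1/2})$, it holds for $\omega\gg N^{-(3-2p)/(2p+1)}$. So, in contrast with the first test of \cite{CL}, even the exponent of the detectable SNR depends on the spike.
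\end{rem}

\section{Test with Bounded Running Time}\label{sec:time}

Algorithm \ref{alg:minimax} uses exhaustive search. For larger $\omega$, the search can be restricted to sets whose size is roughly
\[
D_*=\omega^{-4/(3-2p)}.
\]
This quantity is constant for constant $\omega$, and it equals $kN^{o(1)}$ at the threshold of Theorem \ref{thm:main}. We measure time in arithmetic operations and evaluations of $\psi$, and regard the constants in \eqref{eq:T} as given.

\begin{algorithm}[ht]
\caption{Test with bounded running time}\label{alg:fast}
\KwData{$Y$, $\omega$, the density $g$, constants $z,c_1,C_1$}
$\tau\gets c_1D_*^{-1/2}$, \quad $r\gets\lceil C_1\tau^{-2}\log(1/\omega)\rceil$\;
\lIf{$T_\tau>z$}{\textbf{Reject} $\boldsymbol H_0$}
\For{each $S$ with $|S|=r$ and each $\chi\in\{\pm1\}^S$}{
$I\gets\{i\notin S:\ |\sum_{j\in S}\chi_j\sgn Y_{ij}|\ge g(0)\tau r/2\}$\;
\lIf{$|I|>(\mu/100)^2$ or $\max(\|Y_S\|,\|Y_I\|)>\mu/10$}{\textbf{Reject} $\boldsymbol H_0$}}
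\textbf{Accept} $\boldsymbol H_0$ if no line above rejects\;
\end{algorithm}

\begin{thm}\label{thm:fast}
For every $\delta>0$ there are constants $z,c_1,C_1$ with the following property. If $N^{-\gamma+\epsilon}\le\omega\le\frac12$ for a fixed $\epsilon>0$, then Algorithm \ref{alg:fast} runs in time $N^{O(D_*\log(1/\omega))}$ and satisfies
\[
\p_0(\mathrm{reject})+\sup_{\|x\|\ge1}\p_x(\mathrm{accept})\le\delta+o(1).
\]
\end{thm}

A statistic has \emph{coordinate degree} at most $D$ if it is a sum of functions in $L^2(\p_0)$, each depending on at most $D$ entries of $Y$ \cite{Kunisky}. This class contains all polynomials of degree $D$ in bounded entrywise transformations of $Y$.

\begin{thm}\label{thm:lcdf}
Let $\omega\ge N^{-\gamma}$, $\omega\to0$ and $1\le D=o(D_*)$. There is a prior $\pi$ on unit vectors such that
\[
\sup\big|\E_{x\sim\pi}\E_x\Phi(Y)-\E_0\Phi(Y)\big|\to0,
\]
where the supremum is over all $\Phi$ of coordinate degree at most $D$ with $\Var_0\Phi\le1$.
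\end{thm}

Theorem \ref{thm:lcdf} is the customary evidence that the exponent in Theorem \ref{thm:fast} cannot be improved. It is not a lower bound on the running time of arbitrary algorithms. Both theorems are proved in Appendix \ref{app:time}.

\section{Example: Laplace Noise}\label{sec:example}

Let $g(w)=e^{-\sqrt2|w|}/\sqrt2$. Then $p=1$, $\beta^2g(0)=\sqrt2$, $F=2$, $\gamma=\frac15$ and $D_*=\omega^{-4}$. The score is $\sqrt2\sgn w$, so $\widetilde w_4=1$.

Here $\Delta_a(u)=(|a|-|u|)_+$. Moreover $2A\ge1$, and $\p(2A>v)=(1+4\log v)v^{-4}$ for $v\ge1$. Integrating this tail gives
\[
\psi(u)=\begin{cases}\dfrac89-|u|,&|u|\le\frac12,\\[2mm] \dfrac{7+12\log(2|u|)}{144|u|^3},&|u|>\frac12,\end{cases}
\qquad
\|\psi\|^2=\frac14\Big(\frac{139}{81}+\frac{2353}{10125}\Big)=\frac{548}{1125}.
\]
Hence
\[
E_t^2=\sqrt2\cdot\frac{548}{1125}\cdot\frac52\,t^{5/2}=\frac{274\sqrt2}{225}\,t^{5/2},
\]
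as stated in the introduction. The counting statistic uses a window of width $\tau=N^{-2/5+o(1)}$. For comparison, the flat profile $\phi\equiv1$ would give $\|\Delta_1\|^2=\frac23$ in place of $\frac{548}{1125}\approx0.487$.

\section{Proof of the Main Theorems}\label{sec:proof}

We begin with two lemmas, which are proved in Appendix \ref{app:lemmas}. Set $\kappa=2\Gamma(p+1)\sin(\pi p/2)$ and
\[
K(a,b)=\int\Delta_a\Delta_b,\qquad \Psi(a)=\int\psi\,\Delta_a=\E K(a,A),\qquad G(y)=\Psi(\sqrt y).
\]

\begin{lem}\label{lem:kernel}
\begin{enumerate}
\item[(i)] We have $\widehat\Delta_a(\xi)=\kappa(1-\cos a\xi)|\xi|^{-p-1}$ and $0\le\widehat\psi(\xi)\le C\min(|\xi|^{1-p},|\xi|^{-1-p})$. The function $\psi$ is bounded, continuous and square integrable, and $\sup|\Delta_a|\le C|a|^p$. The kernel $K$ is continuous, and $0\le K(a,b)\le C|ab|^{q/2}$.
\item[(ii)] The function $G$ is increasing and strictly concave on $[0,\infty)$, and $0\le G(y)\le Cy$.
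\end{enumerate}
\end{lem}

Let $\ell_a(w)=g(w-a)/g(w)-1$, and let $o_a=(\ell_a-\ell_{-a})/2$ and $e_a=(\ell_a+\ell_{-a})/2$. Since $g$ is even, $o_a$ is odd and $e_a$ is even, both in $a$ and in $w$. We write $\langle\cdot,\cdot\rangle_g$ for the inner product of $L^2(g)$.

\begin{lem}\label{lem:noise}
\begin{enumerate}
\item[(i)] As $|\xi|\to\infty$, $|\xi|^{p+1}\widehat g(\xi)\to\kappa\beta g(0)$. In particular $\widehat g$ is integrable and $g$ is bounded.
\item[(ii)] As $a\to0$, $\ell_a/a\to V'$ in $L^2(g)$.
\item[(iii)] For fixed $a,b$ and $\tau\downarrow0$, $\tau^{-q}\langle e_{\tau a},e_{\tau b}\rangle_g\to\beta^2g(0)K(a,b)$.
\end{enumerate}
\end{lem}

\subsection{The counting statistic}

In the next proposition, $\omega$ and $\tau$ are arbitrary positive numbers and $k=\mu/\tau$. Define
\[
\Sigma(x)=\frac1{k^2}\sum_{i\ne j}\Psi(kx_ix_j),\qquad b(x)=\sum_{i:\,kx_i^2\le2}x_i^2 .
\]

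\begin{prop}\label{prop:mean}
For all $x\in\R^N$ we have $\Var_xT_\tau\le C$ and
\begin{equation}\label{eq:mean}
\E_xT_\tau=\frac{\beta\sqrt{g(0)/2}}{\|\psi\|}\;\omega\tau^{p-\frac32}\Big(\Sigma(x)+o_\tau(1)\|x\|^4\Big),
\end{equation}
where $o_\tau(1)\to0$ as $\tau\to0$, uniformly in $N,\omega,x$. Moreover,
\begin{equation}\label{eq:crude}
\Sigma(x)\ge c\,b(x)\big(b(x)-2/k\big).
\end{equation}
\end{prop}

\begin{proof}
The variance bound follows from $\E\psi(Y_{ij}/\tau)^2\le\tau\|\psi\|^2\sup g$. By Fourier inversion and Plancherel's theorem,
\begin{align*}
d_\tau(a):=\E\psi(W_{12}/\tau)-\E\psi(W_{12}/\tau+a)&=\frac1{2\pi}\int\widehat\psi(\xi)(1-\cos a\xi)\,\widehat g(\xi/\tau)\dd\xi,\\
\Psi(a)&=\frac1{2\pi}\int\widehat\psi(\xi)(1-\cos a\xi)\,\kappa|\xi|^{-p-1}\dd\xi.
\end{align*}
Therefore, for every real $a$,
\[
\big|\tau^{-p-1}d_\tau(a)-\beta g(0)\Psi(a)\big|\le\frac{a^2}{4\pi}\int\widehat\psi(\xi)|\xi|^{1-p}\,\Big||\xi/\tau|^{p+1}\widehat g(\xi/\tau)-\kappa\beta g(0)\Big|\dd\xi .
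\]
The function $\widehat\psi(\xi)|\xi|^{1-p}$ is integrable because $\frac12<p<\frac32$. By Lemma \ref{lem:noise}(i) and dominated convergence, the right side is $o_\tau(1)a^2$. Take $a=\theta_{ij}/\tau=kx_ix_j$ and sum over $i<j$. Since $k^2/N=\omega/\tau^2$, this gives \eqref{eq:mean}.

By concavity of $G$, we have $\Psi(a)\ge\Psi(2)a^2/4$ for $|a|\le2$. As $\Psi\ge0$, keeping only the coordinates with $kx_i^2\le2$ gives \eqref{eq:crude}.
\end{proof}

For the rest of this section, $0<t<\infty$ and the parameters are those of \eqref{eq:param}. Substitution shows that
\begin{equation}\label{eq:scales}
k=N^{1-\gamma+o(1)},\quad \log\frac Nk\sim\Lambda,\quad \tau=o(N^{-1/3}),\quad \beta\sqrt{g(0)/2}\,\|\psi\|\,\omega\tau^{p-\frac32}\to\sigma .
\end{equation}
We call $x$ \emph{$\eta$-admissible} if $m_x(j)\le\sqrt{j/k}+\eta$ for all $j\le k$. The next proposition shows that, among admissible spikes, the power law minimizes the mean of the counting statistic.

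\begin{prop}\label{prop:count}
Let $\eta>0$ be small. Uniformly over $\eta$-admissible $x$, including $x=0$, the law of $T_\tau-\E_xT_\tau$ under $\p_x$ converges to that of $Z$. If also $\|x\|\ge1$, then $\E_xT_\tau\ge\sigma-C\eta-o(1)$, with $C$ independent of $\eta$.
\end{prop}

\begin{proof}
An admissible $x$ has $m_x(k)\le2$. Hence fewer than $k$ coordinates satisfy $kx_i^2>2$, and
\begin{equation}\label{eq:bx}
b(x)\ge\|x\|^2-2.
\end{equation}
In particular $|\theta_{ij}|\le2\tau$ for all but $kN=o(N^2)$ pairs. Uniformly over the pairs with $|\theta_{ij}|\le2\tau$,
\[
\E\psi(Y_{ij}/\tau)^2=\tau\int\psi(u)^2g(\tau u-\theta_{ij})\dd u\sim\tau g(0)\|\psi\|^2,
\]
and
\[
|\E\psi(Y_{ij}/\tau)|\le C\int|\xi|^{1-p}|\widehat g(\xi/\tau)|\dd\xi=O(\tau^{2-p})=o(\sqrt\tau).
\]
Each remaining pair has variance $O(\tau)$, so $\Var_xT_\tau\to1$. The summands in \eqref{eq:T} are independent and bounded, and $N^2\tau\to\infty$. The Berry--Esseen theorem gives the first claim.

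For the second claim we use the majorization argument of Hardy, Littlewood and P\'olya. Suppose first that $\|x\|=1$, and put $y_i=kx_i^2$. For every $u>0$,
\begin{equation}\label{eq:hinge}
\frac1k\sum_i(y_i-u)_+=\max_{j\ge0}\Big(m_x(j)-\frac{uj}k\Big)\le\max_{s\ge0}\big(\min(\sqrt s,1)-us\big)+\eta=\int_0^1(\phi-u)_++\eta .
\end{equation}
Let $B$ be concave and nondecreasing on $[0,\infty)$, with $B(0)=0$ and $B'(0)<\infty$. Then
\[
B(y)=B'(0)y-\int(y-u)_+\,\nu_B(\mathrm du),
\]
where $\nu_B=-B''$ is a positive measure of mass at most $B'(0)$. Since $\frac1k\sum_i y_i=\int_0^1\phi=1$, integrating \eqref{eq:hinge} against $\nu_B$ gives
\begin{equation}\label{eq:major}
\frac1k\sum_iB(y_i)\ge\int_0^1B(\phi(s))\dd s-\eta B'(0).
\end{equation}
Apply this first to $B(y)=G(y_iy)$ for each $i$, and then to $\overline G(y)=\int_0^1G(y\phi(s))\dd s$. We obtain
\begin{equation}\label{eq:twice}
\frac1{k^2}\sum_{i,j}G(y_iy_j)\ge\frac1k\sum_i\overline G(y_i)-C\eta\ge\E\Psi(A)-2C\eta=\|\psi\|^2-2C\eta .
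\end{equation}
The terms with $i=j$ contribute at most $Cm_x(1)\le C\eta+o(1)$. Thus
\begin{equation}\label{eq:Sigma}
\Sigma(x)\ge\|\psi\|^2-C\eta-o(1).
\end{equation}

If $\|x\|>1$, then $x/\|x\|$ is admissible and $\Sigma(x)\ge\Sigma(x/\|x\|)$, so \eqref{eq:Sigma} still holds. We also have $\|x\|^4\le C\Sigma(x)$. This follows from \eqref{eq:Sigma} if $\|x\|^2\le4$, and from \eqref{eq:crude} and \eqref{eq:bx} otherwise. The claim now follows from \eqref{eq:mean} and \eqref{eq:scales}.
\end{proof}

\subsection{The scans}

\begin{prop}\label{prop:scan}
Fix $\eta\in(0,1)$. Lines 1 and 2 of Algorithm \ref{alg:minimax} reject with probability $o(1)$ under $\p_0$. Under $\p_x$, at least one of them rejects with probability $1-o(1)$, uniformly over all $x$ that are not $\eta$-admissible.
\end{prop}

\begin{proof}
Use \eqref{eq:norm} with $\epsilon=\frac1{40}$ and $u=\frac12N^{1/20}\sqrt{|S|}$. There are at most $N^j$ sets of size $j$, so with probability $1-o(1)$,
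\begin{equation}\label{eq:allS}
\|W_S\|\le N^{1/20}\sqrt{|S|}\quad\text{for all }S .
\end{equation}
This controls line 1 under $\p_0$.

An element of $\mathcal V_j$ is specified by a set of $j$ indices and an integer vector of length $j\le k$ with $\ell^1$ norm at most $k\log N$. Hence, uniformly in $j\le k$,
\[
\log|\mathcal V_j|\le j\log(eN/j)+O(k\log\log N)\le j\Lambda+o(k\Lambda).
\]
Under $\p_0$, $X_v$ has variance at most $2$ and is a sum of independent centered terms bounded by $CN^{1/5}/k$. The threshold in line 2 is $O(\mu)$, and $\mu N^{1/5}/k=\tau N^{1/5}\to0$. By Bernstein's inequality, $X_v$ exceeds the threshold with probability at most
\[
\exp\Big(-(1-o(1))k\Lambda\big(\sqrt{j/k}+\eta/8\big)^2\Big)\le\exp\Big(-j\Lambda-\frac{\eta^2}{64}k\Lambda+o(k\Lambda)\Big).
\]
A union bound over $j$ and $v$ proves the first claim.

Now let $x$ be inadmissible. If $\mu m_x(j)>2N^{1/20}\sqrt j$ for some $j$, then line 1 rejects on the event \eqref{eq:allS}. Since $\mu^2/k\to\infty$, we may therefore assume that $m_x(j)\le N^{1/20}\sqrt{j/k}$ for all $j$. For $j_1=\lceil kN^{-3/20}\rceil$ this gives $m_x(j_1)=o(1)$. Consequently, all but the $j_1$ largest coordinates satisfy $x_i^2\le N^{3/20}/k$.

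Choose $j\le k$ with $m_x(j)>\sqrt{j/k}+\eta$. Let $S$ consist of the coordinates ranked $j_1+1,\dots,j$ by modulus. For large $N$,
\[
\|x_S\|^2\ge\sqrt{j/k}+\eta/2 .
\]
Round the entries of $x_S/\|x_S\|$ toward zero to the grid $(\sqrt k\log N)^{-1}\mathbb Z$. The resulting vector $v$ belongs to $\mathcal V_j$, and it satisfies $v_ix_i\ge0$ and $\langle v,x\rangle\ge(1-1/\log N)\|x_S\|$.

For distinct $i,l\in S$ we have $|\theta_{il}|\le\tau N^{3/20}\to0$, so $\E_xf(Y_{il})=\theta_{il}(\E f'(W_{12})+o(1))$. Also $\sum_iv_i^2x_i^2=o(\|x_S\|^2)$. By \eqref{eq:f}, for large $N$,
\[
\E_xX_v\ge(1-\eta/8-o(1))\sqrt F\,\mu\,\|x_S\|^2\ge2\sqrt{k\Lambda}\,\big(\sqrt{j/k}+\eta/4\big).
\]
Since $\Var_xX_v\le2\sup f^2$, Chebyshev's inequality shows that line 2 rejects with probability $1-o(1)$.
\end{proof}

\subsection{The second moment}\label{sec:second}

Let $\caL_x=\mathrm d\p_x/\mathrm d\p_0$. It is a product over the entries $i\le j$. Let $\caL_{x,S}$ be the product of the factors with $i,j\in S$.

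We first record some estimates that will also be used in Appendix \ref{app:time}. Let $x,x'$ be independent uniform signed permutations of a vector with $n$ nonzero entries, and suppose that $\theta:=\mu\|x\|_\infty^2\to0$. Put $S=\supp x\cap\supp x'$, $J=|S|$ and $j_0=n^2/N$. Then
\begin{equation}\label{eq:J}
\p(J=j)\le\binom nj\Big(\frac nN\Big)^j\le\Big(\frac{ej_0}{j}\Big)^j.
\end{equation}
Let $R_{ij}$ be the $\p_0$-covariance of the $(i,j)$ factors of $\caL_x$ and $\caL_{x'}$. It vanishes unless $i,j\in S$. For $i<j$, parity gives $R_{ij}=\langle o_{\theta_{ij}},o_{\theta'_{ij}}\rangle_g+\langle e_{\theta_{ij}},e_{\theta'_{ij}}\rangle_g$. Hence
\begin{equation}\label{eq:Q}
\E_0\caL_x\caL_{x'}=\prod_{i\le j}(1+R_{ij})\le e^Q,\qquad Q=\sum_{i\le j}R_{ij}=Q_o+Q_e+Q_d,
\end{equation}
where the three terms collect the odd, even and diagonal contributions. By Lemma \ref{lem:noise}, Assumption \ref{as:noise} and the Cauchy--Schwarz inequality,
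\begin{equation}\label{eq:Qbounds}
|Q_o|\le CJ^2\theta^2,\qquad|Q_e|\le CJ^2\theta^q,\qquad|Q_d|\le CJ\theta^2 .
\end{equation}
Condition on the moduli of all coordinates of $x$ and $x'$. Then $Q_e$ is fixed, and $Q_o=\sum_{i<j}a_{ij}\chi_i\chi_j$, where $|a_{ij}|\le C\theta^2$ and the $\chi_i=\sgn(x_ix_i')$, $i\in S$, are independent uniform signs. Bonami's inequality \cite[Theorem 9.21]{OD} bounds the $L^d$ norm of a quadratic polynomial in signs by $d-1$ times its $L^2$ norm, for $d\ge2$. Thus
\begin{equation}\label{eq:bonami}
\big(\E_\chi|Q_o|^d\big)^{1/d}\le Cd\,J\theta^2\qquad(d=1,2,\dots).
\end{equation}

We now choose the prior. Fix an integer $L\ge1$ and $\epsilon\in(0,1)$. In the rest of this subsection, constants may depend on both. Let $n=L\lceil(1+\epsilon)k/L\rceil$. Let $\phi_L$ be the step function obtained by averaging $\phi$ over each interval $(\frac{l-1}L,\frac lL]$. Let $\pi$ be the law of a uniform signed permutation of the unit vector with entries $\sqrt{\phi_L(i/n)/n}$ for $i\le n$ and $0$ for $i>n$. By concavity of the square root, every $x$ in the support of $\pi$ satisfies
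\begin{equation}\label{eq:prior}
m_x(j)\le\sqrt{j/n}\quad\text{for all }j.
\end{equation}
Moreover, $\theta\le C\tau$, $n\theta^2\le C\Lambda$, $j_0\to\infty$ and $j_0^2\theta^q=O(1)$.

Define $A_L$ and $\psi_L$ as in \eqref{eq:psi}, with $\phi_L$ in place of $\phi$, and set
\[
\sigma_{L,\epsilon}^2=(1+\epsilon)^{4-q}\,\sigma^2\,\|\psi_L\|^2/\|\psi\|^2 .
\]
We have $\|\psi_L\|^2=\E K(A_L,A_L')$, where $A_L'$ is an independent copy of $A_L$. These integrands are uniformly integrable in $L$, since $K(a,b)\le C|ab|^{q/2}$, $q<4$ and $\E A_L^2=1$. As $\phi_L\to\phi$ pointwise,
\begin{equation}\label{eq:sigmaL}
\sigma_{L,\epsilon}\to\sigma\qquad(L\to\infty,\ \epsilon\to0).
\end{equation}

\begin{prop}\label{prop:second}
There are events $\Omega_x$ with $\p_x(\Omega_x)\to1$, uniformly on the support of $\pi$, such that $\widetilde\caL=\E_{x\sim\pi}[\caL_x\mathbf 1_{\Omega_x}]$ satisfies
\[
\limsup_{N\to\infty}\E_0\widetilde\caL^2\le\exp(\sigma_{L,\epsilon}^2).
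\]
\end{prop}

\begin{proof}
Let $\alpha=\epsilon/4$ and $\rho=(1+2\alpha)/(1+\epsilon)<1$. Define
\[
\Omega_x=\big\{\log\caL_{x,S}\le\rho\Lambda|S|+2n/\alpha\ \text{ for all }S\subset\supp x\big\}.
\]
Write $(1+u)^{1+\alpha}=1+(1+\alpha)u+u^2\zeta(u)$. The function $\zeta$ is bounded and continuous on $[-1,\infty)$, and $\zeta(0)=\alpha(1+\alpha)/2$. By Lemma \ref{lem:noise}(ii), for small $a$,
\[
\int(1+\ell_a)^{1+\alpha}g=1+\tfrac12\alpha(1+\alpha)(F+o(1))a^2\le\exp\big(\tfrac12\alpha(1+2\alpha)Fa^2\big).
\]
For a diagonal factor, the moment of order $1+\alpha$ is at most the second moment, which is at most $1+C\theta^2$. By \eqref{eq:prior} and \eqref{eq:param},
\[
\frac F2\sum_{i<j,\ i,j\in S}\theta_{ij}^2\le\frac{F\mu^2\|x_S\|^4}4\le\frac{F\mu^2|S|}{4n}\le\frac{\Lambda|S|}{1+\epsilon}.
\]
Hence $\E_x\caL_{x,S}^\alpha=\E_0\caL_{x,S}^{1+\alpha}\le\exp(\alpha\rho\Lambda|S|+C\Lambda)$. Markov's inequality and a union bound give $\p_x(\Omega_x^c)\le2^ne^{-2n+C\Lambda}\to0$.

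Next, $\E_0\widetilde\caL^2=\E_{x,x'}\E_0[\caL_x\caL_{x'}\mathbf 1_{\Omega_x\cap\Omega_{x'}}]$. We split the outer expectation according to the size $J$ of $S=\supp x\cap\supp x'$. The small constant $\delta>0$ is chosen in the second range.

\emph{Range 1: $J>\delta n$.} The variables $\caL_x/\caL_{x,S}$ and $\caL_{x'}$ depend on disjoint sets of entries, and each has $\p_0$-mean one. Bounding $\caL_{x,S}$ on $\Omega_x$, we get
\[
\E_0[\caL_x\caL_{x'}\mathbf 1_{\Omega_x}]\le\exp(\rho\Lambda J+2n/\alpha).
\]
By \eqref{eq:J} and $\log(N/n)\sim\Lambda$, this range contributes at most $2^n\exp(2n/\alpha-(1-\rho-o(1))\delta n\Lambda)=o(1)$.

\emph{Range 2: $n/\log^2N<J\le\delta n$.} From here on we drop the indicator and use \eqref{eq:Q}. By \eqref{eq:Qbounds}, $Q\le CJ^2\theta^2\le C\delta\Lambda J$. By \eqref{eq:J}, $\p(J=j)\le e^{-(1-o(1))\Lambda j}$ in this range. If $C\delta\le\frac12$, the contribution is $o(1)$.

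\emph{Range 3: $J\le n/\log^2N$.} Here $J\theta^2=O(1/\log N)$. Thus $Q_d=o(1)$, and expanding the exponential and using \eqref{eq:bonami} gives $\E_\chi e^{Q_o}=1+o(1)$. Both estimates are uniform. It remains to bound $\E e^{Q_e}$.

Since $q>2$, we have $n\theta^q\to0$, and so $|Q_e|=o(J)$. Also $\p(J=j)\le e^{-j}$ for $j\ge e^2j_0$. The event $J\ge e^2j_0$ therefore contributes $o(1)$. On its complement $Q_e$ is bounded, and it suffices to find its limit in probability.

Each of $x,x'$ has $L$ nonzero values of the modulus, each taken $n/L$ times. For any $l,l'$, the number of coordinates where $x$ takes its $l$-th value and $x'$ its $l'$-th value is hypergeometric. Its mean is $j_0/L^2\to\infty$, and its variance is at most its mean. By Chebyshev's inequality and Lemma \ref{lem:noise}(iii),
\[
Q_e=\frac{j_0^2}2\Big(\frac\mu n\Big)^q\beta^2g(0)\Big(\E K(A_L,A_L')+o_{\p}(1)\Big).
\]
Finally, $j_0^2(\mu/n)^q=\omega^2(\mu/n)^{q-4}\sim(1+\epsilon)^{4-q}\omega^2\tau^{2p-3}$. By \eqref{eq:scales}, $Q_e\to\sigma_{L,\epsilon}^2$ in probability.
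\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Theorem \ref{thm:shape}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\err^*$ is monotone, it suffices to treat $0<t<\infty$. Note that
\begin{equation}\label{eq:erfc}
\erfc(E_t/4)=2\,\p(Z>\sigma/2)=\E\min\big(1,e^{\sigma Z-\sigma^2/2}\big).
\end{equation}
Apply Proposition \ref{prop:count} to the admissible spikes and Proposition \ref{prop:scan} to the others. The worst-case error of Algorithm \ref{alg:minimax} is then at most
\[
\p(Z>\sigma/2)+\p(Z+\sigma-C\eta\le\sigma/2)+o(1).
\]
Letting $\eta\to0$ proves the upper bound.

For the lower bound, use the prior $\pi$ of Section \ref{sec:second}. By the Neyman--Pearson lemma, the smallest error against $\pi$ is
\[
\E_0\min(1,\E_{x\sim\pi}\caL_x)\ge\E_0\min(1,\widetilde\caL).
\]
For $B>1$, let $\Phi(u)=\min(e^{\sigma u-\sigma^2/2},B)$. This function is bounded, continuous and nondecreasing. By \eqref{eq:prior}, the spikes in the support of $\pi$ are $\eta$-admissible for every $\eta>0$. Propositions \ref{prop:count} and \ref{prop:second} therefore give
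\[
\E_0\big[\widetilde\caL\,\Phi(T_\tau)\big]=\E_{x\sim\pi}\E_x\big[\Phi(T_\tau)\mathbf 1_{\Omega_x}\big]\ge\E\Phi(Z+\sigma)-o(1),
\]
and hence
\[
\limsup_{N\to\infty}\E_0\big(\widetilde\caL-\Phi(T_\tau)\big)^2\le e^{\sigma_{L,\epsilon}^2}-2\E\Phi(Z+\sigma)+\E\Phi(Z)^2 .
\]
As $B\to\infty$, the right side tends to $e^{\sigma_{L,\epsilon}^2}-e^{\sigma^2}$. The function $\min(1,\cdot)$ is $1$-Lipschitz, so \eqref{eq:erfc} yields
\begin{equation}\label{eq:lower}
\liminf_{N\to\infty}\E_0\min(1,\widetilde\caL)\ge\erfc(E_t/4)-\big(e^{\sigma_{L,\epsilon}^2}-e^{\sigma^2}\big)^{1/2}.
\end{equation}
The lower bound follows from \eqref{eq:sigmaL}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
For existence, let $L\to\infty$ and $\epsilon\to0$ sufficiently slowly with $N$ in \eqref{eq:lower}, and use $\err(\omega,x)\le\err^*(\omega)$.

Now let $x$ be any sequence of unit vectors with $\err(\omega,x)\to\erfc(E_t/4)>0$. Both $m_x$ and $\Sigma(x)$ are invariant under signed permutations. By Proposition \ref{prop:scan}, for each $\eta>0$ the vector $x$ is $\eta$-admissible for all large $N$. Thus $\limsup m_x(\lfloor sk\rfloor)\le\sqrt s$.

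Suppose that $m_x(\lfloor s'k\rfloor)\le\sqrt{s'}-\delta$ along a subsequence, for some $s'\in(0,1]$ and $\delta>0$. Then there is $s''\in(0,s')$ such that $m_x(j)\le\sqrt{j/k}-\delta/2$ whenever $s''\le j/k\le s'$. Fix a compact interval $I\subset(\phi(s'),\phi(s''))$ of positive length. For $u\in I$, the concave function $\min(\sqrt s,1)-us$ has its unique maximizer in $(s'',s')$. Hence there is $\delta'>0$ such that, for large $N$ in the subsequence, \eqref{eq:hinge} holds for all $u\in I$ with $-\delta'$ in place of $\eta$.

The function $\overline G$ is strictly concave, so $\nu_{\overline G}(I)>0$. The second inequality in \eqref{eq:twice} then improves by $\delta'\nu_{\overline G}(I)$. Letting $\eta\to0$, we find that $\E_xT_\tau\ge\sigma'$ eventually along the subsequence, for some $\sigma'>\sigma$. The test that rejects when $T_\tau>\sigma'/2$ has error at most $2\p(Z>\sigma'/2)+o(1)$. By \eqref{eq:erfc}, this contradicts the choice of $x$.
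\end{proof}

\section{Conclusion and Future Works}\label{sec:conclusion}

When the noise density has a singularity of order $p\in(\frac12,\frac32)$, the detection threshold is no longer $1/F$. The Fisher information only determines how concentrated a spike can be without being found by a scan. The error is then decided by the entries near the singularity, and the hardest spike is a power law.

We have not treated $p\le\frac12$, where $F=\infty$ and the scan must change, nor the endpoint $p=\frac32$, where $\psi$ is not square integrable. We also used the symmetry of $g$. Without it, a biased spike might cancel part of the mean of the counting statistic. Finally, for fixed $\omega$ the exponent of the running time in Theorem \ref{thm:fast} grows as $\delta\to0$. We do not know the smallest worst-case error attainable in time $N^C$ for a given $C$.

\appendix

\section{Proof of Lemma \ref{lem:kernel} and Lemma \ref{lem:noise}}\label{app:lemmas}

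\begin{proof}[Proof of Lemma \ref{lem:kernel}]
(i) The classical identity $|u|^p=\frac\kappa{2\pi}\int(1-\cos u\xi)|\xi|^{-p-1}\dd\xi$, valid for $0<p<2$, gives
\[
\Delta_a(u)=\frac\kappa{2\pi}\int\cos(u\xi)(1-\cos a\xi)|\xi|^{-p-1}\dd\xi .
\]
Since $p<\frac32$, the function $(1-\cos a\xi)|\xi|^{-p-1}$ lies in $L^1\cap L^2$. This proves the formula for $\widehat\Delta_a$. Averaging over $a=A$ and using $\E A^2=1$ gives the bound on $\widehat\psi$, so $\widehat\psi\in L^1\cap L^2$ as well. By scaling, $\sup|\Delta_a|=C|a|^p$ and $\|\Delta_a\|^2=C|a|^q$. By Plancherel's theorem,
\[
K(a,b)=\frac{\kappa^2}{2\pi}\int(1-\cos a\xi)(1-\cos b\xi)|\xi|^{-q-1}\dd\xi\ge0 .
\]
The remaining statements of (i) follow.

(ii) The bound $0\le G(y)\le Cy$ follows from Plancherel's theorem and $\int\widehat\psi|\xi|^{1-p}<\infty$. To prove concavity, put $\varphi_a(\xi)=\cos a\xi-1+a^2\xi^2/2\ge0$. Then
\[
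2(1-\cos a\xi)(1-\cos b\xi)=\varphi_{a+b}+\varphi_{a-b}-2\varphi_a-2\varphi_b .
\]
For $2<q<4$, scaling gives $\int\varphi_a|\xi|^{-q-1}\dd\xi=c|a|^q$. Hence, for a constant $c_p>0$,
\[
K(a,b)=c_p\big(|a+b|^q+|a-b|^q-2|a|^q-2|b|^q\big).
\]
By homogeneity, it suffices to show that $y\mapsto K(\sqrt y,1)$ is strictly concave. With $r=2p\in(1,3)$ and
\[
P(a)=(a+1)^r+\sgn(a-1)|a-1|^r-2a^r,
\]
this means that the continuous function $P(a)/a$ is strictly decreasing on $(0,\infty)$.

If $1<r<2$, the binomial series gives
\[
\frac{P(a)}{2a}=r-a^{r-1}+\sum_{l\ge1}\binom r{2l+1}a^{2l}\quad(a<1),\qquad
\frac{P(a)}{2a}=\sum_{l\ge1}\binom r{2l}a^{r-1-2l}\quad(a>1).
\]
Here $\binom r{2l+1}<0<\binom r{2l}$ for $l\ge1$, so both expressions decrease strictly.

If $2\le r<3$, then $P$ is $C^1$ and $P(0)=0$. For $a\neq1$,
\[
\frac{P''(a)}{r(r-1)}=(a+1)^{r-2}+\sgn(a-1)|a-1|^{r-2}-2a^{r-2}.
\]
This is nonpositive for $a>1$, by concavity of $a^{r-2}$. It is negative for $a<1$, because $(1+a)^{r-2}-(1-a)^{r-2}\le(2a)^{r-2}<2a^{r-2}$. So $aP'(a)-P(a)=\int_0^auP''(u)\dd u<0$, as required.

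Thus $G(y)=\E K(\sqrt y,A)$ is strictly concave. Being nonnegative on $[0,\infty)$, it is increasing.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
(i) For $0<p<2$, the Fourier transform of $e^{-\beta|w|^p}$ is asymptotic to $\kappa\beta|\xi|^{-p-1}$. This is P\'olya's formula for the tail of a symmetric stable density; see \cite[Theorem 2.1]{BG}. Let $\zeta\in C_c^\infty(\R)$ equal $1$ near the origin. Then $\widehat{\zeta g}$ is the convolution of that transform with the Schwartz function $\frac1{2\pi}\widehat{\zeta e^{-U}}$, whose integral is $g(0)$. By dominated convergence, $|\xi|^{p+1}\widehat{\zeta g}(\xi)\to\kappa\beta g(0)$. The function $(1-\zeta)g$ has three integrable derivatives, because $V',V'',V'''$ are polynomially bounded away from $0$. Its transform is therefore $O(|\xi|^{-3})$, which is negligible.

(ii) For $|a|\le1$, the second difference $V(w)-2V(w-a)+V(w-2a)=2\beta\Delta_a(w-a)+O(a^2)$ is bounded. Hence
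\begin{equation}\label{eq:shift}
g(w-a)^2/g(w)\le C\,g(w-2a).
\end{equation}
We have
\[
\frac{\ell_a(w)}a=\int_0^1V'(w-sa)\frac{g(w-sa)}{g(w)}\dd s,
\]
so it suffices to show that $V'(\cdot-a)g(\cdot-a)/g\to V'$ in $L^2(g)$. On compact sets this follows from the continuity of translations, since $V'\in L^2_{\mathrm{loc}}$. The tails are uniformly small by \eqref{eq:shift}, the bound $|V'(w)|\le C|w|$ for $|w|\ge1$, and the finiteness of the moments.

(iii) Let $a>0$ be small. Near the origin, $g(w)=g(0)(1-\beta|w|^p+o(|w|^p))$ and $|g''(w)|\le C|w|^{p-2}$. Therefore
\[
|e_a(w)|\le Ca^p\quad(|w|\le2a),\qquad|e_a(w)|\le Ca^2|w|^{p-2}\quad(2a<|w|\le1).
\]
For $|w|>1$ we use
\[
e_a(w)=\frac{a^2}{2g(w)}\int_{-1}^1(1-|s|)\,g''(w-sa)\dd s .
\]
Since $|g''(w)|\le Cw^2g(w)$ for $|w|\ge\frac12$, \eqref{eq:shift} gives $\int_{|w|>1}e_a^2g=O(a^4)=o(a^q)$.

Now fix $a$ and substitute $w=\tau u$ in the region $|w|\le1$. We have $\tau^{-p}e_{\tau a}(\tau u)\to-\beta\Delta_a(u)$ pointwise. The bounds above provide the majorant $C\min(1,|u|^{p-2})$, which is square integrable because $p<\frac32$. Dominated convergence completes the proof.
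\end{proof}

\section{Proof of Theorem \ref{thm:fast} and Theorem \ref{thm:lcdf}}\label{app:time}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
The loop has at most $(2N)^r$ iterations, each of polynomial cost. This gives the running time. Put $k=\mu/\tau$ and $n_0=(\mu/100)^2$, and note that $k\to\infty$.

\emph{Choice of the constants.} Choose $z$ so that $\Var_xT_\tau\le\delta z^2/2$ for all $x$. Suppose that $\|x\|\ge1$ and $b(x)\ge\|x\|^2/2$. If $c_1$ is small, Proposition \ref{prop:mean} gives
\begin{equation}\label{eq:drift}
\E_xT_\tau\ge c\,\omega\tau^{p-\frac32}=c\,c_1^{p-\frac32}\ge2z .
\end{equation}
We also take $c_1$ so small that $\p(|W_{12}|\le\tau)\ge g(0)\tau$. Finally, we choose $C_1$ so large that
\[
\varrho:=2\exp(-g(0)^2\tau^2r/8)\le\min\big(\delta/20,\ e^{-2}n_0/N\big).
\]
This is possible because $n_0/N=10^{-4}\omega$ and $\omega\le\frac12$. Since $1+\frac4{3-2p}=\frac1\gamma>3$, for large $N$ we have
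\begin{equation}\label{eq:room}
\mu^2/r\ge cN\omega^{1/\gamma}/\log N\ge N^{3\epsilon}.
\end{equation}
In particular, $r\le n_0$ and $N^\epsilon=o(\mu)$.

\emph{Noise in the selected submatrices.} For given $(S,\chi)$, the set $I$ depends only on the entries between $S$ and $S^c$. It is therefore independent of $W_{S^c}$ under every $\p_x$. Apply \eqref{eq:norm} with $u=\mu/20$ to $S$, and conditionally to $I$. By \eqref{eq:room}, each failure probability is at most $N\exp(-crN^\epsilon)$. Hence, with probability $1-o(1)$, for all $(S,\chi)$,
\begin{equation}\label{eq:small}
\|W_S\|\le\mu/10,\qquad\text{and}\qquad\|W_I\|\le\mu/10\ \text{ if }|I|\le n_0 .
\end{equation}

\emph{Type-I error.} Under $\p_0$, line 2 rejects with probability at most $\delta/2$. For given $(S,\chi)$, the events $i\in I$ are independent, and each has probability at most $\varrho$ by Hoeffding's inequality. Thus $\p_0(|I|>n_0)\le(eN\varrho/n_0)^{n_0}\le e^{-n_0}$. By \eqref{eq:room}, \eqref{eq:small} and a union bound, the loop rejects with probability $o(1)$.

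\emph{Type-II error.} If $b(x)\ge\|x\|^2/2$, then line 2 rejects with probability at least $1-\delta/2$, by \eqref{eq:drift}. If $m_x(r)\ge\frac14$, then on the event \eqref{eq:small} some $S$ has $\|Y_S\|\ge\mu/4-\mu/10$, and the loop rejects.

In the remaining case, the set $B=\{i:\mu x_i^2>2\tau\}$ has $\|x_B\|^2>\frac12$ and $|B|>r$. Take any $S\subset B$ with $|S|=r$, and let $\chi_j=\sgn x_j$. Then $\|x_{B\setminus S}\|^2\ge\frac14$. For $i\in B\setminus S$ and $j\in S$,
\[
\E_x[\sgn(x_i)\chi_j\sgn Y_{ij}]=\p(|W_{12}|<|\theta_{ij}|)\ge g(0)\tau .
\]
Hoeffding's inequality gives $\p_x(i\notin I)\le\varrho$. By Markov's inequality, with probability at least $1-10\varrho\ge1-\delta/2$,
\[
\|x_I\|^2\ge\tfrac9{10}\|x_{B\setminus S}\|^2\ge\tfrac9{40}.
\]
On this event and \eqref{eq:small}, either $|I|>n_0$ or $\|Y_I\|\ge\frac9{40}\mu-\frac1{10}\mu>\frac1{10}\mu$. In both cases the loop rejects.
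\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lcdf}]
Choose $B\to\infty$ with $B\le\log N$ and $B^2D/D_*\to0$. Let $n=\lceil\mu\sqrt{D_*}/B\rceil$. Since $N^{2/3}\le\mu^2\le N$ and $1\le D_*\le N$, we have $n\to\infty$ and $n\le N$. Let $\pi$ be uniform on the vectors with exactly $n$ nonzero entries, each equal to $\pm n^{-1/2}$. In the notation of Section \ref{sec:second}, $\theta=\mu/n\sim BD_*^{-1/2}$, and
\begin{equation}\label{eq:three}
\theta^2D\to0,\qquad\theta^2j_0=\omega\to0,\qquad\theta^qj_0^2=\omega^2\theta^{2p-3}\sim B^{2p-3}\to0 .
\end{equation}

We use the argument of \cite[Theorem 3.5]{Kunisky}. Write each factor of $\caL_x$ as one plus a centered variable, and expand the product. The term indexed by a set $\mathcal E$ of entries is orthogonal in $L^2(\p_0)$ to every function that does not depend on some entry of $\mathcal E$. The square of the supremum in the theorem is therefore at most
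\[
\sum_{1\le|\mathcal E|\le D}\E_{x,x'}\prod_{(i,j)\in\mathcal E}R_{ij}\le\sum_{d=1}^D\frac{\E_{x,x'}Q^d}{d!}.
\]
For the inequality, note that every monomial in the $R_{ij}$ is a positive semidefinite kernel in $(x,x')$. The additional terms on the right thus have nonnegative expectation.

By \eqref{eq:J}, $\p(J=j)\le e^{-j}$ for $j\ge e^2j_0$. Hence $(\E J^d)^{1/d}\le C(j_0+d)$ for all $d\ge1$. From \eqref{eq:Qbounds} and \eqref{eq:bonami}, for $1\le d\le D$,
\[
\frac{(\E|Q|^d)^{1/d}}d\le C\theta^2(j_0+d)+\frac{C\theta^q(j_0+d)^2}d\le C\big(\theta^2j_0+\theta^qj_0^2+\theta^2D\big).
\]
The right side tends to zero by \eqref{eq:three}. Since $d!\ge(d/e)^d$, the sum over $d$ is bounded by a geometric series that tends to zero.
\end{proof}

\end{document}
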